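# A Kraft inequality for the regret under a strict cost constraint with random costs

Claude

*Autonomous unpublished manuscript*

**Contents.** Introduction · 1 Multi-armed bandit with random sampling costs · 2 Lower bound · 3 One budget · 4 Several budgets · 5 Consequences · 6 Conclusion · References

## Introduction

In a multi-armed bandit problem with a cost constraint, an agent samples one population per period and pays for it from a budget that is regularly replenished. The constraint is called strict if the balance may never become negative. We study how much reward is lost to this requirement alone.

In 2012 Burnetas and Kanavetas [1] constructed a consistent policy for a constraint that only has to hold in the long run. Burnetas, Kanavetas and Katehakis [2, 3] then found the optimal logarithmic cost of learning under one or several strict constraints. In 2023 Hulst [4] combined sparse sequences with self-financing blocks into the Sparse Block Policy. Hulst proved that it is consistent whenever the rewards have finite means, and observed in simulations that it does about as well as the policy of [1]. In these works the costs are fixed numbers. A block can then spend exactly what it receives, so an agent who knows the distributions has bounded regret.

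We determine what remains of this when the costs are random. In 2022 Kumar and Kleinberg [5] showed that, for known distributions and a nondegenerate problem, the regret can still be bounded at one period that is announced in advance. In 2025 Elumar, Tekin and Yağan [6] gave a learning policy for one budget with regret $O(\log n)$ at every period $n$. Their lower bound uses fixed costs and measures the cost of learning. Buffers of logarithmic size are also familiar from resource allocation [7] and queueing control [8].

Our result describes the attainable regret at all periods simultaneously, up to an additive constant. Suppose that the costs are bounded, that every budget binds in a nondegenerate way, and that every optimal population can overspend (Assumptions 1 and 2). Then there is an explicit $\kappa>0$ such that the regret $R_n$ of every strictly feasible policy, even one that knows the distributions, satisfies

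$$\sum_{n=1}^\infty e^{-R_n/\kappa}<\infty .$$

Conversely, when the distributions are known, every sequence that satisfies this inequality bounds the regret of some policy up to an additive constant. For several budgets the converse also needs a general position condition (Assumption 3). For one budget, two populations and an option to rest, it holds without knowledge of the distributions.

The condition has the form of Kraft's inequality for the lengths of a prefix code [9]. Under the same assumptions it implies that every policy is beaten by another by an amount tending to infinity. It also implies that the least regret at an independent random horizon is $\kappa$ times the entropy of that horizon, up to a constant.

In Chapter 1 we define the model and state the theorem. In Chapter 2 we prove the lower bound. In Chapters 3 and 4 we construct matching policies for one and for several budgets. In Chapter 5 we derive consequences and compute two examples.

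## 1 Multi-armed bandit with random sampling costs

### 1.1 Model description

We use the model of [5], with $k$ populations and $m$ budgets. A sample from population $a$ is a pair $(X_a,D_a)$. The reward $X_a$ has a finite mean $\mu_a$. The *difference* $D_a\in[-1,1]^m$ is the income of the period minus the cost of the sample, and its mean is $\delta_a$. The bound 1 is only a choice of units.

Each population has a potential outcome in each period. These outcomes are independent and, for a given population, identically distributed. Only the selected outcome is observed. Population 1 is always affordable: $D_1\ge0$ a.s. and $\delta_1>0$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The fixed costs of [4] correspond to $m=1$ and $D_a=C_0-c_a$.

A policy selects the population $A_t$ of period $t$ from the history, possibly at random. Unless we say otherwise, it may depend on the distributions. Let $T_n(a)$ be the number of samples from $a$ in the first $n$ periods and $S_n$ the total reward. The balance $B_n$ is the sum of the observed differences, with $B_0=0$.

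**Definition 1 (Strict feasibility)** *A policy is feasible if $B_n\ge0$ a.s. for all $n$.*

The Sparse Block Policy has this property. The formal requirement in [4, Definition 7] is only $\mathbb E B_n\ge0$, and Section 5.3 shows that the distinction matters here.

### 1.2 Complete information

The optimal average reward is

$$z^*=\max\Big\{\sum_a\mu_ax_a:\ \sum_ax_a\delta_a\ge0,\ \sum_ax_a=1,\ x\ge0\Big\}.$$

By duality there is a $\lambda\ge0$ such that $\phi_a=z^*-\mu_a-\lambda\cdot\delta_a\ge0$ for all $a$. We call the populations in $\mathcal O=\{a:\phi_a=0\}$ *optimal*. As in [2], the regret splits into two nonnegative parts:

$$R_n:=nz^*-\mathbb ES_n=\lambda\cdot\mathbb EB_n+\sum_{a\notin\mathcal O}\phi_a\,\mathbb ET_n(a).\tag{1}$$

We call $\mathbb EB_n$ the *reserve* and write $N_n=\sum_{a\notin\mathcal O}\mathbb ET_n(a)$.

**Assumption 1 (Binding budgets)** *We have $\lambda>0$, and the convex hull of $\{\delta_a:a\in\mathcal O\}$ contains a ball of radius $r_0\in(0,1]$ around the origin.*

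This holds when the linear program has a unique, nondegenerate solution that exhausts every budget. Without some such condition the regret can be of order $\sqrt n$ [5].

**Assumption 2 (Risk)** *For $a\in\mathcal O$ and $p\in\mathbb R^m\setminus\{0\}$ we have $\mathbb P(p\cdot D_a\ne0)>0$. If also $p\ge0$, then $\mathbb P(p\cdot D_a<0)>0$.*

For one budget this says that each optimal population sometimes costs more than the income. It implies $1\notin\mathcal O$. Both assumptions are in force from now on. The letters $c$ and $C$ denote positive constants that depend only on the instance and may change from line to line.

### 1.3 Price of the reserve

Let

$$M_a(p)=\mathbb Ee^{-p\cdot D_a},\qquad M(p)=\min_{a\in\mathcal O}M_a(p),\qquad\Theta=\{\theta\ge0:\ \theta\ne0,\ M(\theta)=1\}.$$

For $a\in\mathcal O$, Assumption 2 makes $M_a$ strictly convex. Together with compactness of the unit sphere, it also gives $M_a(p)\ge\mathbb E(p\cdot D_a)^-\ge c\|p\|$ for $p\ge0$. Assumption 1 gives $M(p)\le1-r_0\|p\|+C\|p\|^2$ near the origin.

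It follows that $\Theta$ is compact. Moreover, each ray from the origin in the nonnegative orthant meets $\Theta$ exactly once, with $M<1$ between the origin and that point and $M>1$ beyond it.

**Definition 2 (Price of the reserve)** *For $x\ge0$ let $V(x)=\min_{\theta\in\Theta}\theta\cdot x$. The price of the reserve is*

$$\kappa=\min\{\lambda\cdot x:\ x\ge0,\ V(x)\ge1\}.$$

Since $\Theta$ meets every axis, $V(x)\le C\min_rx_r$, and $V(x)>0$ exactly when $x>0$. The minimum $\kappa$ is positive and is attained at some $x^*$. By homogeneity,

$$\lambda\cdot x\ge\kappa V(x)\qquad(x\ge0).\tag{2}$$

For one budget, $\Theta$ is a single number $\gamma$ and $\kappa=\lambda/\gamma$. This $\gamma$ is the largest adjustment coefficient, in the sense of ruin theory [10], among the optimal populations.

**Definition 3 (Kraft sequence)** *A sequence $\ell_1,\ell_2,\ldots\in[0,\infty]$ is a Kraft sequence if $\sum_ne^{-\ell_n}\le1$.*

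**Theorem 1** *Under Assumptions 1 and 2 there is a constant $C$, depending only on the instance, with the following properties.*

*(a) Every feasible policy satisfies $\sum_{n\ge1}e^{-R_n/\kappa}\le C$.*

*(b) Suppose that $m=1$, or more generally that Assumption 3 of Section 4.1 holds. For every Kraft sequence there is a feasible policy, which uses the distributions, with $R_n\le\kappa\ell_n+C$ for all $n$.*

## 2 Lower bound

By Eq. 1 a policy loses reward by holding a reserve and by sampling nonoptimal populations. We will show that a small reserve forces many nonoptimal samples.

### 2.1 Corners

We first reduce $\Theta$ to finitely many points. For one budget there is nothing to do.

**Definition 4 (Corner)** *A point $\theta\in\Theta$ is a corner if $\theta\cdot x=V(x)$ for some $x>0$. A population $a\in\mathcal O$ is active at $\theta\in\Theta$ if $M_a(\theta)=1$.*

If $p\ge0$ and $M(p)>1$, then $sp\in\Theta$ for some $s\in(0,1)$. Therefore

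$$x>0,\quad p\ge0,\quad M(p)>1\quad\Longrightarrow\quad p\cdot x>V(x).\tag{3}$$

**Lemma 1** *There are finitely many corners $\theta_1,\ldots,\theta_L$, and $V(x)=\min_i\theta_i\cdot x$ for all $x\ge0$.*

*Proof.* Suppose that two different corners $\theta,\theta'$ have the same active populations and the same zero coordinates. Take $x>0$ with $\theta\cdot x=V(x)$, and let $p=\theta+s(\theta-\theta')$ for a small $s>0$. Then $p\ge0$.

We have $M_a(p)>1$ for the active populations by strict convexity, and for the other optimal populations by continuity. Eq. 3 gives $p\cdot x>\theta\cdot x$. This means $\theta'\cdot x<\theta\cdot x=V(x)$, which is impossible.

So a corner is determined by its active populations and its zero coordinates. The formula for $V$ holds for $x>0$ by definition and for $x\ge0$ by continuity. ∎

### 2.2 Reserve inequality

**Lemma 2** *For every corner $\theta$, every feasible policy and every $n$,*

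$$\sum_{t=1}^ne^{-\theta\cdot\mathbb EB_t}\le C(1+N_n).$$

*Proof.* Let $G$ be the set of populations that are active at $\theta$, and let

$$Z_t=e^{-\theta\cdot B_t},\qquad v_t=\mathbb E\big[Z_{t-1}\mathbb 1\{A_t\notin G\}\big].$$

Feasibility gives $0<Z_t\le1=Z_0$. Choose $c\le1$ with $M_a(\theta)\ge1+c$ for all $a\in\mathcal O\setminus G$. For $a\notin\mathcal O$ we have $Z_{t-1}(M_a(\theta)-1)\ge-1\ge cZ_{t-1}-2$. Hence

$$\mathbb EZ_t-\mathbb EZ_{t-1}=\mathbb E\big[Z_{t-1}(M_{A_t}(\theta)-1)\big]\ge cv_t-2\,\mathbb P(A_t\notin\mathcal O).$$

Summing over $t$ gives

$$c\sum_{t=1}^nv_t\le2N_n.\tag{4}$$

Eq. 4 says nothing about the periods in which an active population is sampled, because $Z_t$ is a martingale there. Its square root, however, contracts in those periods. Let $u_t=\mathbb E\sqrt{Z_t}$. Strict convexity gives $\rho=\max_{a\in G}M_a(\theta/2)<1$. By the Cauchy–Schwarz inequality,

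$$u_t=\mathbb E\big[\sqrt{Z_{t-1}}\,M_{A_t}(\theta/2)\big]\le\rho u_{t-1}+C\sqrt{v_t}.$$

Convexity of the square gives $u_t^2\le\rho u_{t-1}^2+C^2v_t/(1-\rho)$. We sum this and use $u_0=1$ and Eq. 4 to obtain $\sum_{t\le n}u_t^2\le C(1+N_n)$. Finally, $u_t^2\ge e^{-\theta\cdot\mathbb EB_t}$ by Jensen's inequality. ∎

### 2.3 Kraft inequality

We can now prove Theorem 1(a). Let $\phi=\min_{a\notin\mathcal O}\phi_a>0$. By Eq. 1, Eq. 2 and Lemma 1,

$$e^{-R_t/\kappa}\le e^{-\phi N_t/\kappa}\,e^{-V(\mathbb EB_t)}\le e^{-\phi N_t/\kappa}\sum_{i=1}^Le^{-\theta_i\cdot\mathbb EB_t}.$$

Group the periods by the integer $q$ with $q\le N_t<q+1$. Since $N_t$ is nondecreasing, the periods with $N_t<q+1$ form an initial segment, possibly infinite. Lemma 2 bounds the sum of $\sum_ie^{-\theta_i\cdot\mathbb EB_t}$ over that segment by $C(q+2)$. Therefore

$$\sum_{t\ge1}e^{-R_t/\kappa}\le C\sum_{q\ge0}(q+2)e^{-\phi q/\kappa}.$$

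The right side is finite and does not depend on the policy. ∎

## 3 One budget

In this chapter $m=1$. Fix an optimal population $i$ with $M_i(\gamma)=1$ and an optimal population $j$ with $\delta_j<0$. We use $i$ to save and $j$ to spend.

### 3.1 Threshold Reserve Policy

At period $n$ we want a reserve of at most about $\ell_n/\gamma$. Spending takes time, so the target has to come down beforehand. Let

$$\beta_t=\inf_{n\ge t}\big\{\ell_n+2\log(n-t+1)\big\},\qquad y_t=3+\beta_t/\gamma .$$

Then $\sum_te^{-\beta_t}\le\sum_ne^{-\ell_n}\sum_{u\ge1}u^{-2}\le2$. The Threshold Reserve Policy (TRP) is

$$A_t=\begin{cases}1&\text{if }B_{t-1}<1,\\ i&\text{if }1\le B_{t-1}<y_t,\\ j&\text{otherwise.}\end{cases}\tag{5}$$

It is feasible because $|D_a|\le1$ and $D_1\ge0$. The three regions and the logarithmic descent are those of the ControlBudget policy of [5], which aims at a single horizon.

For later use we allow deviations. Call period $t$ *regular* if $A_t$ agrees with Eq. 5 after $y_t$ is changed by at most 1. Let $J_n$ be the number of irregular periods up to $n$.

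**Lemma 3** *Every feasible policy satisfies $R_n\le\kappa\ell_n+C(1+\mathbb EJ_n)$.*

*Proof.* We first count the nonoptimal samples. Given the history and $A_t$, the expected increment of $e^{-\gamma B_t}$ is $e^{-\gamma B_{t-1}}(M_{A_t}(\gamma)-1)$. This is

- at most $-e^{-\gamma}(1-M_1(\gamma))<0$ in a regular period with $A_t=1$;
- zero when $A_t=i$;
- at most $e^{\gamma-\beta_t}$ in a regular period with $A_t=j$;
- at most $e^\gamma$ in an irregular period.

The process starts at 1 and stays positive. Summing the increments gives $N_n\le C(1+\mathbb EJ_n)$.

Next we bound the reserve. Let $D_{j,t}$ be the potential difference of $j$ in period $t$. Let $s\le n$ be the last period with $B_{s-1}<y_s+1$. It exists because $B_0=0$. Every regular period in $(s,n]$ samples $j$, and $\beta_s\le\ell_n+2\log(n-s+1)$. Hence

$$B_n\le5+\frac{\ell_n}\gamma+2J_n+U,\qquad U=\max_{0\le u<n}\Big\{\frac2\gamma\log(u+1)+\sum_{t=n-u+1}^nD_{j,t}\Big\}.$$

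Since $\delta_j<0$, some $\alpha>0$ has $\mathbb Ee^{\alpha D_j}<1$. Then

$$e^{\alpha\mathbb EU}\le\mathbb Ee^{\alpha U}\le\sum_{u\ge0}(u+1)^{2\alpha/\gamma}\big(\mathbb Ee^{\alpha D_j}\big)^u<\infty .$$

The lemma now follows from Eq. 1 and $\kappa=\lambda/\gamma$. ∎

The TRP has $J_n=0$, so Theorem 1(b) is proved for one budget.

Assumption 2 is exactly what is needed here. Suppose that Assumption 1 holds but some optimal population $a$ has $D_a\ge0$ a.s., as happens with fixed costs. Sample $a$ when the balance is below 1 and $j$ otherwise. Then $N_n=0$, and the argument above bounds the reserve, so the regret is bounded.

### 3.2 Unknown distributions

When no nonoptimal population has to be explored, the same bound can be reached adaptively.

**Theorem 2** *Let $m=1$ and $k=3$, and let population 1 be a known option to rest, with $X_1=0$ and constant $D_1>0$. For every Kraft sequence there is a single policy that is feasible for all distributions of populations 2 and 3 and has $R_n\le\kappa\ell_n+C$, for all $n$, on every instance satisfying Assumptions 1 and 2. The constant depends only on the instance.*

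*Proof.* Replace $\ell_n$ by $\min\{\ell_n,2\log(n+1)\}+\log2$. This is again a Kraft sequence, and now $\beta_t\le2\log(t+1)+1$. In period $t$ apply the first rule that fits.

1. If $B_{t-1}<1$, rest.
2. If population 2 or 3 has fewer than $\sqrt t$ samples, sample one with the fewest. We call such a period *forced*.
3. Form the empirical instance from the first $\lceil\sqrt t\rceil$ samples of both, with rewards clipped to $[-t^{1/8},t^{1/8}]$. If it satisfies Assumptions 1 and 2, apply Eq. 5 with its $\hat\imath,\hat\jmath,\hat\gamma$. Otherwise draw a population from an optimal solution of its linear program.

The first rule ensures feasibility. By Lemma 3 it remains to show that $\mathbb EJ_\infty\le C$.

Here $\mathcal O=\{i,j\}=\{2,3\}$. Let $E_t$ be the event that the empirical instance of rule 3 satisfies both assumptions, with $\hat\imath=i$, $\hat\jmath=j$ and $|\hat\gamma-\gamma|\le t^{-1/8}$. The strict inequalities $\delta_i>0>\delta_j$, $\lambda>0$ and $\phi_1>0$ survive small changes of the means, and the clipped means converge to the true ones. Also $M_i'(\gamma)>0$, so for large $t$ the two values $M_i(\gamma\pm t^{-1/8})$ lie on opposite sides of 1, at distance at least $ct^{-1/8}$. Hoeffding's inequality, applied to the means and to these two values, gives

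$$\mathbb P(E_t^c)\le Ce^{-ct^{1/4}}.$$

For large $t$, on $E_t$ we have $|\beta_t/\hat\gamma-\beta_t/\gamma|\le1$, so period $t$ is regular or forced.

To count the forced periods, let $G_t$ be the event that $E_s$ holds for all $\sqrt t\le s\le t$ and that $|B_s-\sum_{u\le s}\delta_{A_u}|\le t^{2/3}$ for all $s\le t$. By the bound above and Azuma's inequality, $\sum_t\mathbb P(G_t^c)\le C$. On $G_t$ we have $J_t=O(\sqrt t)$, because at most $2\lceil\sqrt t\rceil$ periods up to $t$ are forced. For large $t$, neither of the following can happen on $G_t$.

- $T_{t-1}(j)<\sqrt t$. Then $B_s\ge ct$ for $t/2\le s<t$, which exceeds the thresholds. All but $O(\sqrt t)$ of these periods would sample $j$, a contradiction.
- $T_{t-1}(i)<\sqrt t$. A run of periods under rule 1 has length at most $\lceil1/\delta_1\rceil$ and ends with a balance in $[1,2)$. The next period is irregular or samples $i$. So rule 1 is used $O(\sqrt t)$ times, and all but $O(\sqrt t)$ periods sample $j$. This gives $B_{t-1}<0$, a contradiction.

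So for large $t$, period $t$ is regular on $G_t$, and $\mathbb EJ_\infty\le C$. ∎

## 4 Several budgets

With several budgets the best population for saving depends on the balance. We need one rule that protects all corners at once and loses only a constant factor in the risk of running out.

### 4.1 Faces

**Assumption 3 (General position)** *No corner is a convex combination of the other corners.*

This is automatic for one budget, and we assume it throughout this chapter. A *face* is a set $\{i:\theta_i\cdot x=V(x)\}$ with $x>0$. For a probability vector $q$ on $\{1,\ldots,L\}$, write $p_q=\sum_iq_i\theta_i$ and $s(q)=1-\max_iq_i$.

**Lemma 4** *There is an $\eta>0$ such that, for all $x>0$ and all $q$,*

$$M(p_q)\le1-c\,s(q)+C\sum_{i:\ \theta_i\cdot x>(1+\eta)V(x)}q_i .$$

*Proof.* First let $q$ be supported on a face, given by $x'>0$. Then $p_q\cdot x'=V(x')$, so $M(p_q)\le1$ by Eq. 3. Equality would make $p_q$ a corner. By Assumption 3 this happens only when $q$ is a point mass.

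Near the point mass at $i$ we can write $p_q=\theta_i+s(q)u$. Here $u$ lies in the convex hull of the vectors $\theta_l-\theta_i$, with $l\ne i$ in the face. This set is compact and, by Assumption 3, does not contain 0.

For each such $u$, some population active at $\theta_i$ has $\nabla M_a(\theta_i)\cdot u<0$. Otherwise strict convexity would give $M(\theta_i+su)>1$ for small $s>0$, contrary to the first paragraph. By compactness the smallest of these derivatives is at most $-c$. Taylor's formula then gives $M(p_q)\le1-c\,s(q)$ near the point masses. Away from them the same bound follows from compactness. There are finitely many faces, so one $c$ serves all of them.

Now let $I$ be a nonempty set of indices that is contained in no face. Minimize $\max_{i\in I}\theta_i\cdot x$ over the polyhedron $\{x\ge0:V(x)\ge1\}$. This is a linear program, so the minimum is attained. It exceeds 1, since otherwise $I$ would lie in the face of a minimizer. Choose $\eta>0$ with $1+\eta$ below all these minima.

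For every $x>0$, the set $\{i:\theta_i\cdot x\le(1+\eta)V(x)\}$ is then contained in a face. Move the remaining mass of $q$ into this set. This changes $M(p_q)$ and $s(q)$ by at most a constant times that mass, which proves the lemma. ∎

### 4.2 Saving rule

We smooth $V$ by exponential weighting, a device that Dupuis and Wang [11] use in importance sampling. For $0<\varepsilon\le1$ let

$$W(x)=-\frac1\varepsilon\log\sum_{i=1}^Le^{-\varepsilon\theta_i\cdot x},\qquad q_i(x)=\frac{e^{-\varepsilon\theta_i\cdot x}}{\sum_le^{-\varepsilon\theta_l\cdot x}},\qquad p(x)=\nabla W(x)=p_{q(x)}.$$

The function $W$ is concave and nondecreasing in each coordinate. For $x\ge0$ it satisfies $V(x)-\varepsilon^{-1}\log L\le W(x)\le V(x)$. Until we fix $\varepsilon$, the constants $c$ and $C$ do not depend on it.

For $D\in[-1,1]^m$, with $p=p(x)$ and $q=q(x)$,

$$p\cdot D-\big(W(x+D)-W(x)\big)=\frac1\varepsilon\log\sum_iq_ie^{-\varepsilon(\theta_i-p)\cdot D}\in\big[0,\ C\varepsilon\,s(q)\big].\tag{6}$$

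The upper bound uses $e^y\le1+y+Cy^2$ for bounded $y$, and $\sum_iq_i\|\theta_i-p\|^2\le Cs(q)$.

Let $a(x)$ be an optimal population that minimizes $M_a(p(x))$. Put $\zeta=\varepsilon\eta/2$. Let $\psi$ be a positive, continuously differentiable function on $\mathbb R$ with $\psi'<0$ and

$$\psi(w)=e^{-w}-e^{-(1+\zeta)w}\quad\text{for all large }w.$$

**Lemma 5** *There is a $c_0>0$ such that, for every small enough $\varepsilon$, we have $p(x)\cdot\delta_1\ge c_0$ for all $x$, and there is a $w_0>0$ with the following property. If $x\ge0$ and $W(x)\ge w_0$, then all coordinates of $x$ are at least 1 and*

$$p(x)\cdot\delta_{a(x)}\ge c_0,\qquad\mathbb E\,\psi\big(W(x+D_{a(x)})\big)\le\psi(W(x)).$$

*Proof.* The convex hull of the corners is a compact subset of the nonnegative orthant that does not contain 0. For bounded $y$ we have $e^{-y}\ge1-y+cy^2$. By $\delta_1>0$ and Assumption 2 we can therefore choose $c_0$ such that, on this hull,

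$$p\cdot\delta_1\ge c_0,\qquad M_a(p)\ge1-p\cdot\delta_a+2c_0\quad(a\in\mathcal O).$$

Let $w=W(x)$ be large. The coordinates of $x$ are then at least 1, because $w\le V(x)\le C\min_rx_r$. Each index in the sum of Lemma 4 has $q_i(x)\le e^{-\varepsilon\eta V(x)}\le e^{-2\zeta w}$. Hence

$$M_{a(x)}(p(x))\le1-c\,s(q(x))+Ce^{-2\zeta w}.\tag{7}$$

In particular $p(x)\cdot\delta_{a(x)}\ge c_0$ for large $w$.

Let $\xi=W(x+D_{a(x)})-w$, so that $|\xi|\le C$. For small $\varepsilon$, Eq. 6 gives $\mathbb E\xi\ge c_0/2$. Moreover, the error in Eq. 6 is absorbed by the negative term in Eq. 7:

$$\mathbb Ee^{-\xi}\le M_{a(x)}(p(x))\,e^{C\varepsilon s(q(x))}\le1+Ce^{-2\zeta w}.$$

The function $y^{1+\zeta}$ is strongly convex on compact subsets of $(0,\infty)$. So for some $c_\zeta>0$,

$$e^{-(1+\zeta)\xi}-1\ge(1+\zeta)(e^{-\xi}-1)+c_\zeta\xi^2 .$$

For large $w$ it follows that

$$\begin{aligned}e^w\big(\mathbb E\psi(w+\xi)-\psi(w)\big)&\le\big(1-(1+\zeta)e^{-\zeta w}\big)\big(\mathbb Ee^{-\xi}-1\big)-c_\zeta e^{-\zeta w}\,\mathbb E\xi^2\\&\le Ce^{-2\zeta w}-\tfrac14c_\zeta c_0^2e^{-\zeta w}\le0 .\qquad∎\end{aligned}$$

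### 4.3 Corner Reserve Policy

When the balance is high enough, we steer it towards a multiple of $x^*$. For a level $\beta\ge0$ the target is

$$y_\beta=\big(\beta+(1+\log L)/\varepsilon\big)x^*,\qquad\text{so that}\qquad W(y_\beta)\ge\beta+1/\varepsilon .$$

Let $K=(\sqrt m+1)/c_0$, and define $\chi$ by $\chi(0)=0$ and $\chi'(u)=\min\{\varepsilon u^+,1\}$. We measure the distance to the target by

$$\Phi_\beta(x)=\sqrt{\varepsilon^{-2}+\|x-y_\beta\|^2}+K\chi\big(\beta+1/\varepsilon-W(x)\big).$$

The Hessian of the first term has norm at most $\varepsilon$, and $\chi'$ is $\varepsilon$-Lipschitz. With Eq. 6 this gives

$$\Phi_\beta(x+D)\le\Phi_\beta(x)+\nabla\Phi_\beta(x)\cdot D+C\varepsilon .\tag{8}$$

We now fix $\varepsilon$ so small that Lemma 5 applies, the error in Eq. 6 is at most $c_0/2$, and the error in Eq. 8 is at most $r_0/4$.

Given a Kraft sequence, put $\ell_0=0$ and

$$\sigma=\frac{r_0}{8(\|x^*\|+K)},\qquad\beta_t=w_0+\inf_{n\ge0}\{\ell_n+\sigma|t-n|\}.$$

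Then

$$|\beta_{t+1}-\beta_t|\le\sigma,\qquad\beta_1\le w_0+\sigma,\qquad w_0\le\beta_n\le w_0+\ell_n,\qquad\sum_te^{-\beta_t}\le2\sum_{u\in\mathbb Z}e^{-\sigma|u|}.\tag{9}$$

With $x=B_{t-1}$, the Corner Reserve Policy (CRP) is

$$A_t=\begin{cases}1&\text{if }W(x)<w_0,\\ a(x)&\text{if }w_0\le W(x)<\beta_t,\\ \arg\min_{a\in\mathcal O}\nabla\Phi_{\beta_t}(x)\cdot\delta_a&\text{otherwise.}\end{cases}\tag{10}$$

### 4.4 Regret of CRP

#### 4.4.1 Feasibility

In the first case of Eq. 10 no balance decreases. In the other two cases every balance is at least 1 before the sample, by Lemma 5. So the CRP is feasible.

#### 4.4.2 Nonoptimal samples

Consider the conditional expected increment of $\psi(W(B_t))$ in the three cases of Eq. 10.

In the first case $W$ does not decrease, and it increases by at least $c_0/2$ in expectation. Its old and new values lie in the compact interval $[W(0),w_0+C]$, on which $\psi'\le-c$. So the expected increment is at most $-c$.

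In the second case it is at most 0, by Lemma 5. In the third case it is at most $Ce^{-\beta_t}$, because $\psi(w)\le Ce^{-w}$ for $w\ge W(0)$.

Only the first case uses a nonoptimal population. Since $\psi>0$, summing and using Eq. 9 gives

$$cN_n\le\psi(W(0))+C\sum_te^{-\beta_t}\le C.\tag{11}$$

#### 4.4.3 Reserve

Write $x=B_{t-1}$, $\beta=\beta_t$ and $y=y_\beta$. We claim that

$$\|x-y\|\ge1/\varepsilon\quad\Longrightarrow\quad\nabla\Phi_\beta(x)\cdot\delta_{A_t}\le-r_0/2 .\tag{12}$$

In the first two cases of Eq. 10 we have $W(x)<\beta$, so $\chi'=1$ at the argument appearing in $\Phi_\beta(x)$. Lemma 5 then gives $\nabla\Phi_\beta(x)\cdot\delta_{A_t}\le\sqrt m-Kc_0=-1$.

For the third case, note that the second term of $\Phi_\beta$ is convex and nonnegative, and vanishes at $y$. Its derivative at $x$ in the direction $x-y$ is therefore nonnegative. The first term has derivative at least $1/2$ along the unit vector in that direction. So $\|\nabla\Phi_\beta(x)\|\ge1/2$, and Assumption 1 proves Eq. 12.

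Now let $Y_t=\Phi_{\beta_{t+1}}(B_t)$. The function $\Phi_\beta(x)$ is Lipschitz in $x$, uniformly in $\beta$. It is also Lipschitz in $\beta$, with constant $\|x^*\|+K$. Since $\Phi_\beta(y_\beta)=1/\varepsilon$, there is a constant $C_1$ such that $\Phi_\beta(x)>C_1$ implies $\|x-y_\beta\|\ge1/\varepsilon$.

By Eq. 9, $Y_0\le C$ and $|Y_t-Y_{t-1}|\le C$. By Eqs. 8, 9 and 12, when $Y_{t-1}>C_1$ the conditional expected increment of $Y_t$ is at most

$$-r_0/2+r_0/4+r_0/8=-r_0/8 .$$

We finish with the usual drift argument [12]. For a small $\alpha>0$, Taylor's formula gives

$$\mathbb Ee^{\alpha Y_t}\le(1-\alpha r_0/16)\,\mathbb Ee^{\alpha Y_{t-1}}+C .$$

Hence $\mathbb E\|B_n-y_{\beta_{n+1}}\|\le\mathbb EY_n\le C$. Since $\lambda\cdot x^*=\kappa$, Eq. 9 gives $\lambda\cdot\mathbb EB_n\le\kappa\ell_n+C$. Together with Eqs. 1 and 11 this proves Theorem 1(b). ∎

## 5 Consequences

In this chapter Assumptions 1–3 hold. All policies are feasible and may use the distributions.

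### 5.1 Growth of regret

Call a real sequence $h_n$ *attainable* if some policy has $R_n\le h_n+O(1)$.

**Corollary 1** *A sequence is attainable if and only if $\sum_ne^{-h_n/\kappa}<\infty$. For every policy there is another whose regret $R_n'$ satisfies $R_n-R_n'\to\infty$.*

*Proof.* Necessity is Theorem 1(a). If the sum equals $S<\infty$, apply Theorem 1(b) to $\ell_n=h_n/\kappa+\log S$. For the second statement, choose $g_n\to\infty$ so slowly that $\sum_ne^{g_n-R_n/\kappa}$ still converges, and take $h_n=R_n-\kappa g_n$. ∎

For example, write $\log_{(r)}$ for the $r$ times iterated logarithm and let $r\ge2$. A sequence that for large $n$ equals

$$\kappa\big(\log n+\log_{(2)}n+\dots+\log_{(r-1)}n+b\log_{(r)}n\big)$$

is attainable exactly when $b>1$.

### 5.2 Sparse sequences and random horizons

The blocks of [4] bring the balance back to its starting value infinitely often. With random costs one might hope to keep the regret bounded at least along a sufficiently sparse sequence of periods. The next result shows that the spacing does not help.

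**Corollary 2** *For every finite nonempty set $Q$ of periods,*

$$\Big|\inf_\pi\max_{n\in Q}R_n-\kappa\log|Q|\Big|\le C,$$

*where the infimum is over policies. Let $\tau$ be a random period with known distribution, independent of the outcomes and of the policy's randomization, and let $H(\tau)$ be its entropy in nats. Then*

$$\kappa H(\tau)-C\le\inf_\pi\sum_n\mathbb P(\tau=n)R_n\le\kappa H(\tau)+C .$$

*The constant does not depend on $Q$ or $\tau$.*

*Proof.* Let $\omega_n=\mathbb P(\tau=n)$. For the upper bound take $\ell_n=\log(1/\omega_n)$. For the lower bound, $\log y\le y$ gives

$$\omega_n\log(1/\omega_n)\le\omega_nR_n/\kappa+e^{-R_n/\kappa}.$$

We sum this over $n$ and use Theorem 1(a). For the first statement let $\tau$ be uniform on $Q$. The same policy gives the upper bound, and the maximum is at least the average. ∎

The case $|Q|=1$ recovers, under our assumptions, the bounded regret of [5]. It also shows that our results stay the same if $nz^*$ is replaced by the best expected reward of a feasible policy designed for horizon $n$.

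### 5.3 Two examples

**One budget.** The instance simulated in [1, 4] has $\mu=(1.5,2.5,4.5,4)$, costs $(3,4,8,10)$ and $C_0=5$. We make one change: population 2 costs 3 with probability $2/3$ and 6 with probability $1/3$. Its mean cost is still 4, so $z^*=3$, $\lambda=1/2$ and $\mathcal O=\{2,3\}$. The unit of money does not affect $\kappa$, so we keep the original one.

The equation $\frac23e^{-2\gamma}+\frac13e^\gamma=1$ gives $e^\gamma=1+\sqrt3$. Hence

$$\kappa=\frac1{2\log(1+\sqrt3)}\approx0.497 .$$

Drawing populations 2 and 3 with probabilities $3/4$ and $1/4$ gives $\mathbb EB_n=0$ and zero regret at every period. In contrast, every policy that never overdraws has $R_n>\kappa(\log n+\log\log n)$ infinitely often.

**Two budgets.** Let $D_1=(\frac14,\frac14)$. Let $D_2,D_3,D_4$ have independent coordinates with values $\pm1$ and means

$$\delta_2=(\tfrac79,-\tfrac13),\qquad\delta_3=(-\tfrac13,\tfrac79),\qquad\delta_4=(-\tfrac13,-\tfrac13).$$

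With $\mu=(0,\frac59,\frac59,\frac53)$ we get $z^*=1$, $\lambda=(1,1)$ and $\mathcal O=\{2,3,4\}$, and Assumptions 1 and 2 hold. Put $f(s)=(8e^{-s}+e^s)/9$ and $g(s)=(e^{-s}+2e^s)/3$. Then $M_2(p)=f(p_1)g(p_2)$ and $M_3(p)=g(p_1)f(p_2)$, and population 4 is never active.

A corner off the axes needs two active populations. Otherwise $M>1$ nearby in both directions along the tangent line, which contradicts Eq. 3. Since $f/g$ is strictly decreasing, such a corner lies on the diagonal. The corners are therefore

$$(\log8,0),\qquad(0,\log8),\qquad(\log2,\log2).$$

Assumption 3 holds and $\kappa=1/\log2$. The two corners on the axes alone would give $2/\log8$. So protecting both budgets together costs one and a half times the sum of their separate prices.

## 6 Conclusion

With fixed costs, self-financing blocks make a strict constraint almost free. We have shown that this ends when the budgets bind in a nondegenerate way and every optimal population can overspend. The regret of every feasible policy then obeys a Kraft inequality. With known distributions, and corners in general position if there are several budgets, this is the only restriction up to an additive constant.

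Two questions remain open. We have not proved the converse when Assumption 3 fails. For unknown distributions we have proved it only in the setting of Theorem 2. When nonoptimal populations must be explored, the lower bound still applies, but learning brings a loss of its own.

## References

[1] A. Burnetas and O. Kanavetas. Adaptive policies for sequential sampling under incomplete information and a cost constraint. In *Applications of Mathematics and Informatics in Military Science*. Springer, 2012.

[2] A. N. Burnetas, O. Kanavetas, and M. N. Katehakis. Asymptotically optimal multi-armed bandit policies under a cost constraint. *Probability in the Engineering and Informational Sciences*, 31(3):284–310, 2017.

[3] A. N. Burnetas, O. Kanavetas, and M. N. Katehakis. Optimal data driven resource allocation under multi-armed bandit observations. arXiv:1811.12852.

[4] S. Hulst. *Asymptotically optimal multi-armed bandit policies under a strict cost constraint*. Bachelor thesis, Leiden University, 2023.

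[5] R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2209.12013.

[6] E. C. Elumar, C. Tekin, and O. Yağan. Bandits with anytime knapsacks. arXiv:2501.18560.

[7] R. Ao, H. Chen, D. Simchi-Levi, and F. Zhu. Online resource allocation with average budget constraints. arXiv:2402.11425.

[8] M. J. Neely. Intelligent packet dropping for optimal energy-delay tradeoffs in wireless downlinks. *IEEE Transactions on Automatic Control*, 54(3):565–579, 2009.

[9] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[10] S. Asmussen and H. Albrecher. *Ruin Probabilities*. World Scientific, second edition, 2010.

[11] P. Dupuis and H. Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Mathematics of Operations Research*, 32(3):723–757, 2007.

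[12] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.
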